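\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\vw}{\bm{w}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Late Learning Rate Decay Provably Turns\\ Kernel Interpolation into Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the time at which the learning rate is lowered decide, by itself, whether a neural network generalizes? We prove that it can. We train a two-layer network with quadratic activation and fixed outer weights by full-batch gradient descent on the pseudo-Huber loss, from a large initialization and without label noise or weight decay. At the large learning rate the training loss settles on a flat plateau, and a decay at any time fits the data. For every nondegenerate dataset, an early decay returns a kernel predictor, while a late decay approaches the globally flattest interpolant. If the outer weights are spread over a grid, polynomially many steps suffice to come within a logarithmic factor of the minimum nuclear norm. For a rank-$k$ teacher on $d$-dimensional Gaussian inputs, postponing the decay thus lowers the sample complexity from $\Omega(d^2)$ to $O(kd)$, and to $O(kd\log^2 d)$ in polynomial time.
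\end{abstract}

\section{INTRODUCTION}

An overparameterized network has many minimizers of its training loss, and the learning rate schedule helps decide which one is returned. In practice it pays to keep the learning rate large long after the training loss has stopped improving. \citet{ren} examined this effect on CIFAR-10 and proposed the following picture:
\begin{itemize}[leftmargin=*]
\item During the plateau, the iterates travel along the manifold of minimizers toward its flat part, which lies near the minimizer of the testing loss.
\item The decay only drops the iterates onto the manifold. Its timing therefore matters for the testing loss and hardly at all for the training loss.
\end{itemize}

They supported this picture with a continuous-time analysis of the predictor $\|w\|^\gamma w^\top x$ under label noise. That predictor is linear in $x$, and the solution it finds is the minimum $L^2$-norm interpolant, which a kernel method also returns. Moreover, the motion along the manifold is driven by injected noise, which their experiments do not contain. This leaves open whether the schedule alone can make a nonlinear network learn something that it would otherwise miss, and whether it can do so in polynomial time.

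We answer both questions affirmatively for two-layer quadratic networks. We follow the same three phases (fitting, plateau and decay) for the actual discrete iteration. The main theorem makes no distributional assumption on the data.

\subsection{Contribution}
\begin{itemize}[leftmargin=*]
\item We show that gradient descent beyond the stability threshold sustains its own oscillation forever. While the training loss is flat, an exact Lyapunov function, comparable to the flatness plus the squared misfit, keeps decreasing.
\item We show that this hidden descent is globally successful on every nondegenerate dataset. In the limit it reaches the flattest interpolant, up to a vanishing error. With spread outer weights it gets within a logarithmic factor of the minimum nuclear norm in polynomial time.
\item We deduce a separation that is due to the decay time alone. For $kd\log^2d\ll n\ll d^2$ Gaussian samples, early and late decay both fit the data. The relative testing loss is $1-o(1)$ after the first and $o(1)$ after the second.
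\end{itemize}

\subsection{Related Works}

\paragraph{Implicit Regularization.}
Label noise drives SGD toward flat minimizers \citep{blanc,damian21,lwa}, and it recovers sparse vectors in diagonal linear networks \citep{haochen,lwa}. \citet{zhang} show that it takes two-layer linear networks out of the lazy regime. The closest result to ours is due to \citet{ss}. For Gaussian matrix sensing from a large initialization, they prove that small-step gradient descent fails, whereas label noise SGD recovers a rank-$k$ matrix from $O(kd)$ measurements. Their proof passes to a vanishing step size and gives no bound on the running time. Our measurements have rank one, so neither theorem contains the other. We reach the same order of sample size without label noise and at a fixed step size, and we also obtain guarantees for arbitrary data and in polynomial time.

Flatness was linked to weighted nuclear norms by \citet{ding}. Small initialization is another route to low rank \citep{gunasekar}. It succeeds under restricted isometry \citep{lmz}, but does not minimize the nuclear norm in general \citep{lll}.

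\paragraph{Learning Rate Scheduling.}
\citet{lwm} separate large from small initial learning rates on a designed distribution, using weight decay and injected Gaussian noise. \citet{andriushchenko} argue that a loss plateau acts like label noise, and \citet{even} describe the effect of step sizes in diagonal networks. At the \emph{Edge of Stability} \citep{cohen}, oscillation is known to produce a drift toward flatter regions \citep{ma,arora,damian23}, and \citet{macdonald} prove convergence results near a manifold of flat minima. These analyses of the drift are local, whereas ours is global and ends in a bound on the testing loss.

\paragraph{Techniques.}
Our Lyapunov function is the \emph{edge coupling} of \citet{litman}, who uses its critical points to classify period-two orbits. Two-step energies of this kind go back to synchronously updated networks \citep{marcus}. Our kernel-regime estimates are standard \citep{chizat}. For the limit of infinitely late decay, we follow \citet{ss} in first proving convergence and then using full rank to exclude expanding directions. For the polynomial bound, we use the subharmonicity of a matrix product in a complex parameter, an idea found in \citet{herman} and \citet{sutter}.

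\section{MOTIVATING OBSERVATIONS}

Two elementary calculations suggest the mechanism. Throughout the paper, $\ell(u)=\sqrt{1+u^2}-1$ is the pseudo-Huber loss. It is even and convex, with $|\ell'|\le1$, $\ell''\le1$ and $|\ell'''|\le 1$.

\subsection{Observations from Training Behaviors}

Suppose that only an output bias is trained. Its residual follows $u\mapsto u-\eta\ell'(u)$. For $\eta=1$ it tends to zero. For $\eta=4$ the minimizer is unstable, and the residual ends up alternating between $\pm\sqrt3$, where
\begin{equation}\label{eq:values}
\ell(\sqrt3)=1,\qquad \ell'(\sqrt3)=\sqrt3/2,\qquad \ell''(\sqrt3)=1/8 .
\end{equation}
The learning curve is then flat, although the gradient is large and changes sign at every step.

\subsection{Intuitive Cause of the Drift}

In a linear model, two such steps cancel. A hidden neuron with outer weight $a$ is instead updated multiplicatively, and two opposite steps multiply it by $(I+aH)(I-aH)=I-a^2H^2$ for a symmetric matrix $H$. The oscillation therefore acts like weight decay.

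This heuristic leaves two difficulties. The errors in the two-step cancellation must not accumulate over an unbounded time. Also, a direction needed late in training may by then have been shrunk exponentially, so the descent could stall near saddle points.

\section{A TWO-LAYER MODEL}

\subsection{Model Settings}

Let $(x_i,y_i)\in\R^d\times\R$, $i\in[n]$, be the data. For $u,v\in\R^n$ write $\bar v=\frac1n\sum_iv_i$, $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, $\|v\|_n^2=\langle v,v\rangle_n$, and
\[
\gA(v)=\frac1n\sum_iv_ix_ix_i^\top,\qquad \Sigma=\gA(\one),\qquad V=\operatorname{span}\{x_ix_i^\top:i\in[n]\}.
\]
The Euclidean and operator norms are denoted by $\|\cdot\|$, the nuclear norm by $\|\cdot\|_*$, and the Frobenius distance by $\dist$. We assume only that
\begin{equation}\label{eq:data}
\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \|\gA(v)\|_F\ge\sigma\|v\|_n\quad\text{for all }v,
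\end{equation}
for some $\kappa,\sigma>0$. After rescaling, this holds for generic inputs whenever $d\le n\le d(d+1)/2$. The labels are arbitrary.

The network has trainable parameters $\theta=(b,\vw)$, where $\vw=(w_1,\dots,w_m)\in\R^{md}$, and computes
\[
f(x;\theta)=b+\frac\mu2\sum_{j=1}^ma_j(w_j^\top x)^2=b+x^\top Mx,\qquad M=\frac\mu2\sum_ja_jw_jw_j^\top .
\]
The outer weights $a_j$ are fixed. They take each value in a set $\gG=\gG_+\cup(-\gG_+)$ exactly $q\ge\mu^{-3}$ times. We consider two designs:
\begin{itemize}[leftmargin=*]
\item the \emph{sign design}, in which $\gG_+=\{1\}$;
\item the \emph{grid design}, in which $\gG_+$ consists of $\lceil\mu^{-11}\rceil$ equally spaced points from $\mu^{5/4}$ to $1$.
\end{itemize}
Put $a_0=\min\gG_+$. We initialize $b=0$ and $w_j\sim\mathcal N(0,\rho^2I/m)$ independently, with $\rho^2=\mu^{-3/2}$.

The residuals are $r_i=f(x_i;\theta)-y_i$, and the training loss is $L(\theta)=\frac1n\sum_i\ell(r_i)$. At step $t$, let $r_t$ be the residual vector, $s_t=\ell'(r_t)$ entrywise, $L_t=L(\theta_t)$ and $g_t=\nabla_{\vw}L(\theta_t)$. Gradient descent with learning rate $\eta_t$ reads
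\begin{equation}\label{eq:gd}
b_{t+1}=b_t-\eta_t\bar s_t,\qquad w_j(t+1)=(I-a_jH_t)w_j(t),\qquad H_t=\eta_t\mu\gA(s_t).
\end{equation}

An \emph{interpolant} is a pair $(b,M)$ with $M$ symmetric and $b+x_i^\top Mx_i=y_i$ for all $i$. Our benchmarks are the following minima over all interpolants:
\[
B=\min\|M\|_*,\qquad B_\Sigma=\min\|\Sigma M\Sigma\|_* .
\]

Fix any $\xi\in(0,1]$, which will be the size of a one-time perturbation, and any
\[
\Pi\ge\max\{2,n,d,\kappa,1/\sigma,\|y\|_\infty,1/\xi\}.
\]
The letter $C$ denotes absolute constants, and $O^*(x)$ denotes a quantity of norm at most $\Pi^Cx$. We assume throughout that $\mu\le\Pi^{-C_0}$, where the absolute constant $C_0$ is chosen last. By \eqref{eq:data} there is an interpolant with $b=0$ and $\|M\|_F\le\|y\|_n/\sigma$. Hence $B$, $B_\Sigma$ and the interpolants attaining them are $O^*(1)$.

\subsection{Motivation}

We measure flatness by
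\[
S=\Big\|\nabla_{\vw}\frac1n\sum_if(x_i;\theta)\Big\|^2=\mu^2\sum_ja_j^2\|\Sigma w_j\|^2 .
\]
At a minimizer of $L$, first-order perturbation theory gives $\lambda_{\max}(\nabla^2L)=1+S+O^*(S^2)$, where the $1$ comes from the bias. By the triangle inequality,
\begin{equation}\label{eq:flat}
\kappa^{-2}\|M\|_*\le\|\Sigma M\Sigma\|_*\le\frac{S}{2\mu a_0}.
\end{equation}
Every $M$ has a representation with equality on the right, obtained by diagonalizing $\Sigma M\Sigma$ and using only neurons with $|a_j|=a_0$. The least value of $S$ on the manifold of minimizers is therefore $2\mu a_0B_\Sigma$. This explains why the manifold is flattest near a low-rank teacher.

The scaling makes the hidden layer's kernel small ($\mu^2\rho^2\ll1$) and the initialization lazy ($\mu\rho^2\gg1$). Like the landscapes measured by \citet{ma}, the loss is quadratic near its minimum and subquadratic further out. The plateau will have height $1$ however large the labels are, so it can be an arbitrarily small fraction of the initial loss.

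\subsection{Main Results}

Let $T_1=\lceil\mu^{-3/5}\rceil$. The schedule has three phases, and we vary only the decay time $T$.
\begin{enumerate}[label=\Roman*.]
\item \textbf{Warm-up:} take $T_1$ steps with $\eta_S=1$.
\item \textbf{Plateau:} add $\xi$ to the bias once, then take $T$ steps with $\eta_L=4$.
\item \textbf{Decay:} take $T_1$ steps with $\eta_S=1$, and output the predictor $(\hat b_T,\hat M_T)$.
\end{enumerate}
The perturbation $\xi$ starts the instability. It is included because an exact minimizer is a fixed point at every learning rate.

\begin{theorem}\label{thm:main}
For every dataset satisfying \eqref{eq:data}, the following holds with probability at least $1-\mu$ over the initialization. For every $T\ge0$ the final training loss is at most $1/\Pi$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item \emph{(Early decay gives a kernel predictor.)} In both designs, if $T\le\mu^{-2/3}$, then $\dist(\hat M_T,V)=O^*(\mu^{1/6})$. This remains true however long Phase III is continued.
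\item \emph{(Late decay is near-optimal in polynomial time.)} In the grid design, for every $T\ge\mu^{-5}$,
\[
\|\hat M_T\|_*\le C\kappa^2B\log(1/\mu)+\mu .
\]
\item \emph{(The limit is globally flattest.)} In both designs, for all sufficiently large $T$,
\[
\|\Sigma\hat M_T\Sigma\|_*\le B_\Sigma+O^*(\mu^{1/3}).
\]
\end{enumerate}
In each of these three cases the final training loss is $O^*(\mu)$.
\end{theorem}

A matrix in $V$ represents a function $\sum_ic_i(x_i^\top x)^2$, which explains the name in (a). With $\mu=\Pi^{-C_0}$, the width and the number of steps needed in (b) are polynomial in $\Pi$.

\begin{corollary}\label{cor:test}
Let $x_i\sim\mathcal N(0,I/2)$ be independent and $y_i=x_i^\top M^\star x_i$, where $M^\star$ is symmetric and traceless, has rank $k$, and satisfies $1\le\|M^\star\|_F\le d$. Let $Ckd\le n\le d^2/4$, $\xi=1/d$ and $\mu\le d^{-C}$. Define the relative testing loss
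\[
R_T=\E_x\big(\hat b_T+x^\top\hat M_Tx-x^\top M^\star x\big)^2\big/\,\E_x(x^\top M^\star x)^2 .
\]
With probability at least $0.9$, in cases (a), (b) and (c) of Theorem~\ref{thm:main} respectively,
\[
R_T\ge1-\frac{Cn}{d^2},\qquad R_T\le\frac{Ckd\log^2(1/\mu)}{n},\qquad R_T\le\sqrt\mu .
\]
\end{corollary}

A rank-$k$ teacher has order $kd$ degrees of freedom, so the sample size for the last bound has the optimal order. The corollary is proved in Appendix~\ref{app:test}.

We now go through the phases. All statements are deterministic on the event
\begin{equation}\label{eq:init}
\Big\|\frac{|\gG|}{\rho^2}\sum_{j:a_j=a}w_j(0)w_j(0)^\top-I\Big\|\le\mu\qquad\text{for all }a\in\gG .
\end{equation}

\subsubsection{Phase I}

Let $\gamma$ denote the sum of $\|H_t\|$ over all steps taken so far. It bounds the relative movement of every neuron.

\begin{theorem}\label{thm:I}
The event \eqref{eq:init} has probability at least $1-\mu$. On this event, Phase I ends with $\|r\|_\infty\le\mu$, $\gamma=O^*(\mu^{1/2})$ and $|b|=O^*(1)$.
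\end{theorem}

Thus the network has reached the manifold of minimizers while its neurons have barely moved. The proof is in Appendix~\ref{app:I}.

\subsubsection{Phase II}

We reset $t=0$ after the perturbation, and define
\[
e_t=(-1)^tr_t-\sqrt3\,\one,\qquad P_t=\|e_t\|_n^2+S_t,\qquad E_t=L_t+L_{t+1}-\tfrac18\|\theta_{t+1}-\theta_t\|^2-\tfrac12 .
\]
A small $P_t$ means that the iterates jump symmetrically across a flat part of the manifold. Let $p=\Pi^{-C_1}$, where $C_1$ is a large absolute constant chosen before $C_0$.

\paragraph{Oscillation across the Manifold.}
The loss is too sharp for $\eta_L$ on the manifold, but has small curvature at the two points between which the iterates jump. This makes $E_t$ monotone, with no error term.

\begin{lemma}\label{lem:lyap}
If $P_t\le p$, then
\begin{enumerate}[label=(\roman*)]
\item $P_{t+1}\le2P_t$;
\item $P_t/32\le E_t\le2P_t$;
\item $E_{t+1}\le E_t-\frac1{24}\|\theta_{t+2}-\theta_t\|^2$;
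\item $\|g_t\|^2+\|s_t+s_{t+1}\|_n^2\ge P_t/32$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:plateau}
We have $\|r_t\|_\infty\le3$ for all $t\ge0$. There is $t_*\le C\log\Pi$ such that, for all $t'\ge t\ge t_*$,
\[
P_t\le p,\qquad |L_t-1|\le\sqrt p,\qquad P_{t'}\le64P_t .
\]
\end{theorem}

\paragraph{Drift along the Manifold.}
Monotonicity does not tell us how far $P_t$ falls. The next inequality compares the trajectory with an arbitrary interpolant.

\begin{lemma}\label{lem:norm}
Let $(b^*,M^*)$ be an interpolant, and put $\Phi_t=\|\vw(t)\|^2+2(b_t-b^*)^2-8L_t$. For all $t\ge0$,
\[
\Phi_{t+1}-\Phi_t\le-16(1-4\mu)\|g_t\|^2-4\|s_t+s_{t+1}\|_n^2-\frac4\mu\langle H_t,M^*\rangle .
\]
\end{lemma}

By Lemma~\ref{lem:lyap}(iv), $P_t$ can therefore stay large only if $\|\sum_tH_t\|$ grows quickly. We show that such growth would make some neuron too large, which gives the following result.

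\begin{theorem}\label{thm:II}
\begin{enumerate}[label=(\roman*)]
\item In the grid design, $P_T\le\mu a_0\big(CB\log(1/\mu)+O^*(\mu^{5/4})\big)$ for every $T\ge\mu^{-5}$.
\item In both designs, $\theta_{2t}$ and $\theta_{2t+1}$ converge. For all sufficiently large $T$, we have $P_T=O^*(\mu)$ and $S_T\le2\mu a_0\big(B_\Sigma+O^*(\sqrt\mu)\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proofs, given in Appendix~\ref{app:II}, apply more widely.
\begin{itemize}[leftmargin=*]
\item In Theorem~\ref{thm:main}, the matrices $x_ix_i^\top$ may be replaced by any positive semidefinite matrices satisfying \eqref{eq:data}. This covers quadratic convolutional layers with pooling, and quadratic layers on top of fixed features.
\item Any initialization satisfying \eqref{eq:init} will do. With scaled orthonormal blocks one may take $q=d$, so the sign design needs only width $2d$.
\end{itemize}
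\end{remark}

\subsubsection{Phase III}

\begin{theorem}\label{thm:III}
\begin{enumerate}[label=(\roman*)]
\item If $T\le\mu^{-2/3}$, then after $T_1$ or more steps of Phase III, $L\le\mu$ and $\dist(M,V)=O^*(\mu^{1/6})$.
\item If $T\ge t_*$, then Phase III ends with $L=O^*(P_T+\mu)$ and $S=(1+O^*(\mu^{1/3}))S_T$. These implicit constants do not depend on $C_1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:III}. The three phases now combine as follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $t_*\le\mu^{-2/3}$, Theorem~\ref{thm:III} covers every $T$. Together with $P_T\le p$, it bounds the final loss by $1/\Pi$ when $C_1$ is large. Part (a) is Theorem~\ref{thm:III}(i). Parts (b) and (c), with their loss bounds, follow by inserting the two parts of Theorem~\ref{thm:II} into Theorem~\ref{thm:III}(ii) and then using \eqref{eq:flat}.
\end{proof}

\section{DISCUSSIONS}

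We have proved the three-phase picture of \citet{ren} for a nonlinear network in discrete time. The large learning rate supplies its own driving force, and the time spent on the plateau determines whether the output is a kernel predictor or an interpolant of nearly minimal nuclear norm. The final training loss is negligible in both cases.

The result has several limitations. It concerns full-batch descent, a quadratic activation and fixed outer weights. We prove nothing for minibatch SGD or for deep ReLU networks. The exponents are large and not optimized, and decay times between $\mu^{-2/3}$ and $\mu^{-5}$ are not classified. The polynomial bound needs the grid design and loses a factor $\kappa^2\log(1/\mu)$, while the sharp bound comes without a rate. Finally, after a late decay we control Phase III only for the prescribed number of steps.

\appendix

\section{MISSING PROOFS FOR PHASE I}\label{app:I}

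We begin with estimates used in all three phases. Let $F_i(\vw)=x_i^\top Mx_i$ and $\bar F=\frac1n\sum_iF_i$, so that $S=\|\nabla\bar F\|^2$. Since $\Sigma\preceq I$, we have $\|x_i\|^2\le n$ and $\|\gA(v)\|\le\|v\|_\infty\le\sqrt n\|v\|_n$. Hence
\[
\|\nabla F_i\|\le n\kappa\sqrt S,\qquad \|\nabla^2F_i\|\le n\mu,\qquad \|H_t\|\le\eta_t\mu\|s_t\|_\infty\le4\mu .
\]
In particular $g_t=O^*(\sqrt{S_t})$. The function $\sqrt S$ is convex and $\mu$-Lipschitz in $\vw$. Taylor's formula therefore gives
\begin{equation}\label{eq:step}
r_{t+1}=r_t-\eta_t\bar s_t\one+O^*(S_t),\qquad S_{t+1}=(1+O^*(\mu))S_t .
\end{equation}
The Hessian of $L$ is the sum of $\frac1n\sum_i\ell''(r_i)\nabla_\theta r_i\nabla_\theta r_i^\top$ and a block-diagonal matrix with blocks $\mu a_j\gA(s)$. Thus
\begin{equation}\label{eq:hess}
\nabla^2L\preceq\Big((1+O^*(S))\max_i\ell''(r_i)+\mu\Big)I .
\end{equation}

\begin{lemma}\label{lem:lazy}
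At any step with $\gamma\le1/10$, the following hold:
\begin{enumerate}[label=(\roman*)]
\item $\frac{\rho^2}{2|\gG|}I\preceq\sum_{j:a_j=a}w_jw_j^\top\preceq\frac{2\rho^2}{|\gG|}I$ for every $a\in\gG$. In particular $\|\vw\|^2\le2d\rho^2$ and $S\le2d\mu^{1/2}$.
\item $M=O^*\big(\mu^{-1/2}(\gamma+\mu)\big)$ and $\dist(M,V)=O^*\big(\mu^{-1/2}(\gamma^2+\mu)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:gd}, $w_j=G(a_j)w_j(0)$, where $G(a)$ is the ordered product of the past matrices $I-aH_t$. Let $Z\in V$ be the sum of the past $H_t$. Expanding the product, for $|a|\le1$,
\[
\|G(a)-I\|\le e^\gamma-1\le0.11,\qquad\|G(a)-I+aZ\|\le\gamma^2 .
\]
The first bound and \eqref{eq:init} give (i). The second gives
\[
M=\frac{\mu\rho^2}{2|\gG|}\sum_{a\in\gG}a\big(I-2aZ+O(\gamma^2+\mu)\big).
\]
Since $\sum_{a\in\gG}a=0$ and $\mu\rho^2=\mu^{-1/2}$, (ii) follows.
\end{proof}

\begin{lemma}\label{lem:small}
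Suppose that $\gamma\le1/20$ and $L=O^*(1)$ at some step, and that the learning rate is $1$ from then on. After $t$ more steps, the loss has been multiplied by at most $\exp(-t\mu^{1/2}/\Pi^C)$, and $\gamma$ has increased by $O^*(\mu^{1/2})$, uniformly in $t$.
\end{lemma}

\begin{proof}
Count time from the given step. While $\gamma\le1/10$, Lemma~\ref{lem:lazy}, \eqref{eq:step} and \eqref{eq:hess} give $\nabla^2L\preceq\frac32I$ on the next segment of the trajectory. So $L_{t+1}\le L_t-\frac14\|g_t\|^2$.

The average of $a^2$ over $\gG$ is at least $1/4$, so $Q=\sum_ja_j^2w_jw_j^\top\succeq\rho^2I/8$. Therefore
\[
\|g_t\|^2=\mu^2\tr\big(\gA(s_t)^2Q\big)\ge\mu^{1/2}\sigma^2\|s_t\|_n^2/8 .
\]
The identity $(\ell')^2=1-(1+\ell)^{-2}$ gives $\ell/(1+\ell)\le(\ell')^2\le2\ell$. Each individual loss is at most $nL_0$, so $\|s_t\|_n^2\ge L_t/(1+nL_0)$. This proves the geometric decay.

Finally, $\sum_t\|H_t\|\le\mu\sum_t\sqrt{2nL_t}=O^*(\mu^{1/2})$. By induction, $\gamma$ never exceeds $1/10$.
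\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:I}]
The singular values of a standard Gaussian $q\times d$ matrix lie within $\sqrt d+u$ of $\sqrt q$, with probability at least $1-2e^{-u^2/2}$ \citep{ds}. Take $u=\mu^{-1/4}$ and a union bound over $\gG$. As $q\ge\mu^{-3}$, this gives \eqref{eq:init} with probability at least $1-\mu$.

Lemma~\ref{lem:lazy}(ii) with $\gamma=0$ shows that the initial loss is $O^*(1)$. Lemma~\ref{lem:small} then bounds $\gamma$, and it gives $\|r\|_\infty\le\mu$ because $T_1\mu^{1/2}\ge\mu^{-1/10}$. Lemma~\ref{lem:lazy}(ii) now gives $M=O^*(1)$, and so $b=O^*(1)$.
\end{proof}

\section{MISSING PROOFS FOR PHASE II}\label{app:II}

\subsection{Proof of Lemma~\ref{lem:lyap}}

Write $e=e_t$, $P=P_t$ and $\varepsilon=P^{3/2}+\mu P$. By \eqref{eq:values}, \eqref{eq:step} and the oddness of $\ell'$,
\begin{equation}\label{eq:exp}
\begin{gathered}
(-1)^ts_t=\tfrac{\sqrt3}2\one+\tfrac18e+O^*(P),\qquad(-1)^tg_t=\tfrac{\sqrt3}2\nabla\bar F+O^*(P),\\
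e_{t+1}=-e+\tfrac12\bar e\one+O^*(P).
\end{gathered}
\end{equation}
Consequently
\begin{equation}\label{eq:squares}
\|e_{t+1}\|_n^2=\|e\|_n^2-\tfrac34\bar e^2+O^*(\varepsilon),\qquad\|g_t\|^2=\tfrac34S_t+O^*(\varepsilon).
\end{equation}
When $C_1$ and $C_0$ are large, every term $O^*(\varepsilon)$ is an arbitrarily small multiple of $P$.

\emph{(i)} By \eqref{eq:step} and \eqref{eq:squares}, $P_{t+1}\le P+O^*(\varepsilon)$.

\emph{(ii)} For $\tau\in\{t,t+1\}$, expanding $\ell$ around $\sqrt3$ gives
\[
L_\tau=1+\tfrac{\sqrt3}2\bar e_\tau+\tfrac1{16}\|e_\tau\|_n^2+O^*(\varepsilon).
\]
Let $\beta=(-1)^t\big(\bar F(\vw(t))-\bar F(\vw(t+1))\big)$. As $\vw(t+1)=\vw(t)-4g_t$, \eqref{eq:exp} gives $\beta=2\sqrt3S_t+O^*(\varepsilon)$. From $\bar r=b+\bar F-\bar y$ we obtain the exact relation
\[
(-1)^t(b_t-b_{t+1})=2\sqrt3+h,\qquad\text{where } h:=\bar e+\bar e_{t+1}-\beta=\tfrac12\bar e+O^*(P).
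\]
Hence
\[
\tfrac18\|\theta_{t+1}-\theta_t\|^2=\tfrac18(2\sqrt3+h)^2+2\|g_t\|^2=\tfrac32+\tfrac{\sqrt3}2h+\tfrac1{32}\bar e^2+\tfrac32S_t+O^*(\varepsilon).
\]
In $E_t$, the terms linear in $\bar e$ and $\bar e_{t+1}$ cancel exactly and leave $\frac{\sqrt3}2\beta$. Therefore
\[
E_t=\tfrac18\|e\|_n^2-\tfrac5{64}\bar e^2+\tfrac32S_t+O^*(\varepsilon).
\]
Since $\bar e^2\le\|e\|_n^2$, the main term lies between $\frac3{64}P$ and $\frac32P$.

\emph{(iii)} Let $\Delta=\theta_{t+2}-\theta_t$. Since $\theta_t-\theta_{t+1}=4\nabla L(\theta_t)$,
\[
E_{t+1}-E_t=L(\theta_{t+2})-L(\theta_t)-\langle\nabla L(\theta_t),\Delta\rangle-\tfrac18\|\Delta\|^2 .
\]
Applying the estimate in (i) twice gives $P_{t+2}\le4P$, and the $\vw$-part of $\Delta$ is $O^*(\sqrt P)$. On the segment from $\theta_t$ to $\theta_{t+2}$, the residual differs from the linear interpolation of $r_t$ and $r_{t+2}$ by $O^*(\mu P)$. It thus equals $(-1)^t\sqrt3\one+O^*(\sqrt P)$, and $S\le4P$ there. By \eqref{eq:hess}, on this segment
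\[
\nabla^2L\preceq\big(\tfrac18+O^*(\sqrt P+\mu)\big)I\preceq\tfrac16I .
\]
So $E_{t+1}-E_t\le(\frac1{12}-\frac18)\|\Delta\|^2$.

\emph{(iv)} By \eqref{eq:exp}, $(-1)^t(s_t+s_{t+1})=\frac14e-\frac1{16}\bar e\one+O^*(P)$. The left side of (iv) is therefore at least $\frac34S_t+\frac9{256}\|e\|_n^2-O^*(\varepsilon)\ge P/32$. \qed

\subsection{Proof of Theorem~\ref{thm:plateau}}

Let $\psi(u)=4\ell'(u)-u$, $u_0=\xi$ and $u_{t+1}=\psi(u_t)$. On $[0,\infty)$ the function $\psi$ is concave, and $\psi\le2$ because $(2+u)^2(1+u^2)\ge8u\cdot2u$. Concavity gives $\psi(u)\ge\psi(1)u\ge1.8u$ on $[0,1]$, and $\psi\ge\psi(2)>1$ on $[1,2]$. On $[1,2]$ we also have $|\psi'|\le2/3$ and $\psi(\sqrt3)=\sqrt3$. Thus $u_t\in(0,2]$ for all $t$, and $|u_{t_*}-\sqrt3|\le\sqrt p/32$ for some $t_*\le C\log\Pi$.

For $t\le t_*$ we have $\gamma\le1/10$, so $S_t=O^*(\mu^{1/2})$. Put $\delta_t=\|(-1)^tr_t-u_t\one\|_\infty$. Then $\delta_0\le\mu$, and \eqref{eq:step} gives $\delta_{t+1}\le5\delta_t+O^*(\mu^{1/2})$. Since $5^{t_*}=O^*(1)$, we get $\delta_t=O^*(\mu^{1/2})$ for $t\le t_*$. For large $C_0$, it follows that $\|r_t\|_\infty\le3$ up to time $t_*$ and that $P_{t_*}\le p/128$.

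Suppose that $P_\tau\le p/2$ for $t_*\le\tau\le t$. Then $P_{t+1}\le p$ by Lemma~\ref{lem:lyap}(i), and parts (ii) and (iii) give
\[
P_{t+1}\le32E_{t+1}\le32E_{t_*}\le64P_{t_*}\le p/2 .
\]
So $P_t\le p/2$ for all $t\ge t_*$. The same chain of inequalities gives $P_{t'}\le64P_t$. Finally, $|L_t-1|\le\|e_t\|_n\le\sqrt p$ and $\|r_t\|_\infty\le\sqrt3+\sqrt{np}\le3$. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}

Write $\eta=4$ and $N_t=\|\vw(t)\|^2+2(b_t-b^*)^2$. Euler's identity gives $\langle\vw(t),g_t\rangle=2\langle s_t,r_t+y-b_t\one\rangle_n$. Interpolation gives $\langle s_t,y\rangle_n=b^*\bar s_t+\langle\gA(s_t),M^*\rangle$. When we expand $N_{t+1}$, the terms containing $b_t-b^*$ cancel, and
\begin{equation}\label{eq:N}
N_{t+1}-N_t=-4\eta\langle s_t,r_t\rangle_n+\eta^2\|g_t\|^2+2\eta^2\bar s_t^2-\frac4\mu\langle H_t,M^*\rangle .
\end{equation}
Let $v_j=w_j(t+1)-w_j(t)$. Each $F_i$ is a quadratic form, so
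\[
2\eta\langle s_t,r_t-r_{t+1}\rangle_n=2\eta^2\bar s_t^2+2\eta^2\|g_t\|^2-\sum_ja_jv_j^\top H_tv_j .
\]
The last sum is at most $4\mu\eta^2\|g_t\|^2$ in absolute value. Eliminating $\bar s_t^2$ from \eqref{eq:N},
\[
N_{t+1}-N_t\le-2\eta\langle s_t,r_t+r_{t+1}\rangle_n-(1-4\mu)\eta^2\|g_t\|^2-\frac4\mu\langle H_t,M^*\rangle .
\]
A convex function with $\ell''\le1$ satisfies $\ell'(u)(u-v)\ge\ell(u)-\ell(v)+\frac12(\ell'(u)-\ell'(v))^2$. Apply this entrywise with $u=r_t$ and $v=-r_{t+1}$. Since $\ell$ is even,
\[
\langle s_t,r_t+r_{t+1}\rangle_n\ge L_t-L_{t+1}+\tfrac12\|s_t+s_{t+1}\|_n^2 ,
\]
and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:II}(i)}

The matrices $H_t$ do not commute, so a bound on their product at a single value of $a$ need not control their sum. A bound over a whole range of $a$ does.

\begin{lemma}\label{lem:pl}
Let $H_0,\dots,H_{T-1}$ be real symmetric matrices, and let $G(a)=(I-aH_{T-1})\cdots(I-aH_0)$. Let $0<a_0\le1/4$ and $D,\Theta\ge0$. Suppose that
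\begin{itemize}[leftmargin=*]
\item $\sum_t\|H_t\|^2\le2\Theta$;
\item $\log\|G(a)\|\le\Theta$ for all complex $a$ with $|a|\le1$;
\item $\log\|G(a)\|\le D$ for all real $a$ with $a_0\le|a|\le1$.
\end{itemize}
Then $\|\sum_tH_t\|\le C\big(D/a_0+a_0\Theta\log(1/a_0)\big)$.
\end{lemma}

\begin{proof}
The function $\phi=\log\|G\|$ is subharmonic on $\mathbb C$. For real $u$ we have $\|I-iuH_t\|^2=1+u^2\|H_t\|^2$, so
\begin{equation}\label{eq:imag}
\phi(iu)\le\Theta u^2 .
\end{equation}
We use the extended maximum principle \citep{ransford}. It states that a subharmonic function that is bounded above on a bounded domain, and has $\limsup$ at most $0$ at all but finitely many boundary points, is at most $0$.

\emph{Step 1: a bound near the origin.} Let $\phi_0=\max_{|a|\le2a_0}\phi(a)$, so that $\phi_0\ge\phi(0)=0$. Consider the quarter disc $\{|a|<1,\ 0<\arg a<\pi/2\}$. Write $z=-ia^2=|a|^2e^{i\vartheta}$ with $|\vartheta|<\pi/2$, and define the harmonic functions
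\begin{align*}
\omega(a)&=\tfrac1\pi\arg(1-a_0^2/a^2),\\
\Psi(a)&=\operatorname{Re}\big[z(1-\log z)\big]=|a|^2\big[\cos\vartheta+\vartheta\sin\vartheta+2\log(1/|a|)\cos\vartheta\big].
\end{align*}
The function $\omega$ takes values in $[0,1]$, has boundary value $1$ on $(0,a_0)$, and is at most $1/2$ on $|a|=2a_0$. Since $1\le\cos\vartheta+\vartheta\sin\vartheta\le2$, we have $|a|^2\le\Psi\le2|a|^2(1+\log(1/|a|))$. We claim that
\[
\phi\le D+\phi_0\omega+\Theta\Psi .
\]
This holds on $(0,a_0)$ by the definition of $\phi_0$, on $(a_0,1]$ and on the arc by assumption, and on the imaginary side by \eqref{eq:imag}. It therefore holds inside the quarter disc.

The bounds used are invariant under reflection in either axis, so the same argument applies in the other three quadrants. The maximum $\phi_0$ is attained on $|a|=2a_0$, and hence $\phi_0\le D+\phi_0/2+Ca_0^2\Theta\log(1/a_0)$. That is,
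\begin{equation}\label{eq:phi0}
\phi_0\le2D+Ca_0^2\Theta\log(1/a_0).
\end{equation}

\emph{Step 2: differentiation at the origin.} The subharmonic function $\chi(a)=\phi(a)+\Theta\operatorname{Re}(a^2)$ is at most $0$ on the imaginary axis, and at most $\phi_0+4a_0^2\Theta$ on $|a|=2a_0$. In the right half disc of radius $2a_0$, the harmonic measure of the arc at a real point $a$ is $\frac4\pi\arctan\frac a{2a_0}\le a/a_0$. Thus
\[
\chi(a)\le(\phi_0+4a_0^2\Theta)\,a/a_0\qquad\text{for }0<a<2a_0 .
\]
The matrix $Z=\sum_tH_t$ is symmetric, so $\chi(a)=a\lambda_{\max}(-Z)+O(a^2)$ as $a\downarrow0$. Hence $\lambda_{\max}(-Z)\le\phi_0/a_0+4a_0\Theta$. The left half disc gives the same bound for $\lambda_{\max}(Z)$, and \eqref{eq:phi0} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:II}(i)]
Let $T_0=2\lfloor\mu^{-5}/2\rfloor$, $\Lambda=\log(1/\mu)$ and $Z=\sum_{t<T_0}H_t$. Let $G$ be the product of the first $T_0$ factors of Phase II. Sum Lemma~\ref{lem:norm} for an interpolant with $\|M^*\|_*=B$. By Theorem~\ref{thm:I}, Lemma~\ref{lem:lazy} and the bound $L_t\le3$,
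\begin{equation}\label{eq:X}
\|\vw(T_0)\|^2+4\sum_{t<T_0}\big(\|g_t\|^2+\|s_t+s_{t+1}\|_n^2\big)\le X:=X_0+\frac{4B}\mu\|Z\|,
\end{equation}
where $X_0=N_0+24=O^*(\mu^{-3/2})$. We now check the assumptions of Lemma~\ref{lem:pl}.

\emph{Real $a$.} The trivial bound $\|Z\|\le4\mu T_0$ gives $X\le\mu^{-6}$. Lemma~\ref{lem:lazy}(i) applies at the start of Phase II. So for $a\in\gG$,
\[
\|G(a)\|^2\le2|\gG|\,\|\vw(T_0)\|^2/\rho^2\le\mu^{-17}.
\]
Markov's polynomial inequality states that $\sup_J|h'|\le2T_0^2|J|^{-1}\sup_J|h|$ for a polynomial $h$ of degree at most $T_0$ on an interval $J$. Apply it to $u^\top Gv$ on $J=\pm[a_0,1]$, for real unit vectors $u,v$. Every point of $J$ is within $|J|/(2|\gG_+|-2)$ of the grid, so
\[
\sup_J\|G\|\le\max_{\gG}\|G\|+\frac{T_0^2}{|\gG_+|-1}\sup_J\|G\| .
\]
The fraction is at most $1/2$, so we may take $D=9\Lambda$.

\emph{Complex $a$.} Group the factors in pairs. For $|a|\le1$,
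\[
\|(I-aH_{t+1})(I-aH_t)\|\le1+16\mu^2+4\mu\sqrt n\,\|s_t+s_{t+1}\|_n .
\]
By Cauchy--Schwarz and \eqref{eq:X}, we may take $\Theta=8\mu^2T_0+2\mu\sqrt{nT_0X}$. This value also satisfies $\sum_t\|H_t\|^2\le2\Theta$.

Inserting the conclusion of Lemma~\ref{lem:pl} into the definition of $X$ gives
\[
X\le X_0+CB\Lambda\Big(\frac1{\mu a_0}+\mu a_0T_0+a_0\sqrt{nT_0X}\Big).
\]
The term containing the square root is at most $X/2+CB^2\Lambda^2a_0^2nT_0$. Since $a_0=\mu^{5/4}$ and $T_0\asymp\mu^{-5}$, we obtain
\[
\frac X{\mu a_0T_0}\le O^*(\mu^{5/4})+CB\Lambda\big(\mu^{1/2}+1+nB\Lambda\mu^{1/4}\big)\le O^*(\mu^{5/4})+CB\Lambda .
\]
By \eqref{eq:X} and Lemma~\ref{lem:lyap}(iv), $\sum_{t_*\le t<T_0}P_t\le8X$. So $P_t\le16X/T_0$ for some $t$ in this range. Theorem~\ref{thm:plateau} then gives $P_T\le1024X/T_0$ for every $T\ge T_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:II}(ii)}

\emph{Step 1: convergence.} We use the following theorem of \citet{absil}. Let $\mathcal E$ be real analytic and $c>0$. Let $(z_t)$ be a bounded sequence with
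\[
\mathcal E(z_t)-\mathcal E(z_{t+1})\ge c\,\|\nabla\mathcal E(z_t)\|\,\|z_{t+1}-z_t\| ,
\]
and with $z_{t+1}=z_t$ whenever $\mathcal E(z_{t+1})=\mathcal E(z_t)$. Then $z_t$ converges.

Take $\mathcal E(\theta,\theta')=L(\theta)+L(\theta')-\frac18\|\theta-\theta'\|^2$. Let $z_t$ consist of $\theta_t$ and $\theta_{t+1}$, with the even index listed first. Then $\|z_{t+1}-z_t\|=\|\theta_{t+2}-\theta_t\|$. The gradient of $\mathcal E$ at $z_t$ is $0$ in the slot of $\theta_t$, and $-(\theta_{t+2}-\theta_t)/4$ in the other slot. Lemma~\ref{lem:lyap}(iii) therefore gives both conditions for $t\ge t_*$. The bound $P_t\le p$ keeps $\vw(t)$ bounded, and then also $b_t$. So the even and the odd iterates converge.

Write $H,g,s,S,P$ for the limits along even times, and use primes for the limits along odd times. Then $P'\le2P$ and $S'=(1+O^*(\mu))S$.

\emph{Step 2: there is no expanding direction.} Fix $a=\pm a_0$ and let $J=(I-aH)^{1/2}$. The neurons with outer weight $a$ span $\R^d$ at every step, since they do so initially and each update is invertible. In the coordinates $v=Jw$, two steps multiply them by
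\[
\Gamma_t=J(I-aH_{2t+1})(I-aH_{2t})J^{-1}\longrightarrow\Gamma=J(I-aH')J\succ0 .
\]
Suppose that $\Gamma$ has eigenvalues above $1$, and let $1+4\epsilon$ be the least of them. Split $v=v_++v_-$ orthogonally, where $v_+$ lies in the span of the corresponding eigenvectors. For $t\ge t_1$, say, we have $\|\Gamma_t-\Gamma\|\le\epsilon$. If $\|v_-\|\le\|v_+\|$, then
\[
\|(\Gamma_tv)_+\|\ge(1+2\epsilon)\|v_+\|\ge\|(\Gamma_tv)_-\| .
\]
This cone is thus invariant, and its nonzero vectors grow without bound. At time $2t_1$, some linear combination of the neurons is a nonzero vector in the cone. This contradicts the boundedness of $\vw(t)$.

Hence $\Gamma\preceq I$, which means that
\[
I-aH'\preceq(I-aH)^{-1}=I+aH+a^2H^2(I-aH)^{-1}.
\]
Using both signs of $a$, we get $\pm(H+H')\preceq a_0H^2/(1-4\mu)$. By \eqref{eq:exp}, $H\Sigma^{-1}=2\sqrt3\mu(I+O^*(\sqrt P))$. Therefore
\begin{equation}\label{eq:dual}
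\|\Sigma^{-1}(H+H')\Sigma^{-1}\|\le12\mu^2a_0\big(1+O^*(\sqrt P+\mu)\big).
\end{equation}

\emph{Step 3: comparison.} Add two consecutive instances of Lemma~\ref{lem:norm}, for an interpolant with $\|\Sigma M^*\Sigma\|_*=B_\Sigma$. Since $\Phi_{2t+2}-\Phi_{2t}\to0$, \eqref{eq:dual} and the duality of the operator and nuclear norms give
\[
16(1-4\mu)\big(\|g\|^2+\|g'\|^2\big)+8\|s+s'\|_n^2\le48\mu a_0B_\Sigma\big(1+O^*(\sqrt P+\mu)\big).
\]
By Lemma~\ref{lem:lyap}(iv), this first shows that $P=O^*(\mu a_0)$. By \eqref{eq:squares}, the same inequality then gives
\[
24S\le48\mu a_0B_\Sigma+O^*(\mu^{3/2}a_0).
\]
These bounds also hold for $P'$ and $S'$. After enlarging the constants, they hold at all sufficiently large times. \qed

\section{MISSING PROOFS FOR PHASE III}\label{app:III}

\begin{proof}[Proof of Theorem~\ref{thm:III}]
\emph{(i)} At the end of Phase II we have $\gamma\le O^*(\mu^{1/2})+4\mu T\le5\mu^{1/3}$, and $L\le3$ by Theorem~\ref{thm:plateau}. By Lemma~\ref{lem:small}, $L\le\mu$ after $T_1$ or more steps, and $\gamma\le6\mu^{1/3}$ forever. Now apply Lemma~\ref{lem:lazy}(ii).

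\emph{(ii)} Put $\bar P=\max\{P_T,\mu\}\le p$, and reset the time to $0$. Since $\mu T_1\le\mu^{1/3}$, \eqref{eq:step} shows that $S$ changes by a factor $1+O^*(\mu^{1/3})$ during the phase. By \eqref{eq:hess}, $\nabla^2L\preceq\frac32I$ along the trajectory, so the loss does not increase. It therefore suffices to bound the loss at time $t_2=\lceil\log(1/\bar P)\rceil\le T_1$.

For $t\le t_2$, \eqref{eq:step} gives $r_t-\bar r_t\one=O^*(\sqrt{\bar P}+t_2\bar P)=O^*(\sqrt{\bar P})$. Hence
\[
\bar r_{t+1}=\bar r_t-\ell'(\bar r_t)+O^*(\sqrt{\bar P}).
\]
We have $|\bar r_0|\le2$, and $|u-\ell'(u)|\le0.6|u|$ for $|u|\le2$. By induction, $|\bar r_t|\le2$ and $|\bar r_t|\le2\cdot0.6^t+O^*(\sqrt{\bar P})$. Since $0.6<e^{-1/2}$, we get $r_{t_2}=O^*(\sqrt{\bar P})$, and so $L_{t_2}=O^*(\bar P)$.
\end{proof}

\section{MISSING PROOF FOR THE TESTING LOSS}\label{app:test}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
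We use four events concerning the data, each of probability at least $0.99$, together with \eqref{eq:init}.

\emph{The assumptions hold with $\Pi=d^C$.} Since $n\ge Cd$, the singular value bound in Appendix~\ref{app:I} gives $\frac14I\preceq\Sigma\preceq I$. Then $\|y\|_\infty\le nd$.

For each $i$, condition on the other inputs and choose a symmetric $U_i$ with $\|U_i\|_F=1$ that is orthogonal to all $x_lx_l^\top$ with $l\ne i$. By \citet{cw}, a quadratic polynomial $h$ of a Gaussian vector satisfies $\Pr(|h|\le u\|h\|_{L^2})\le C\sqrt u$. Since $\E(x^\top U_ix)^2\ge1/2$, a union bound gives $|x_i^\top U_ix_i|\ge1/(Cn^2)$ for all $i$. Pairing $\gA(v)$ with each $U_i$ shows that \eqref{eq:data} holds with $\sigma=1/(Cn^3)$.

Let $\Delta=\hat M_T-M^\star$. The prediction error has the form $h(x)=c+\langle xx^\top-\frac12I,\Delta\rangle$, and
\[
\|h\|_{L^2}^2=c^2+\tfrac12\|\Delta\|_F^2,\qquad R_T=2\|h\|_{L^2}^2/\|M^\star\|_F^2 .
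\]

\emph{Case (a).} Let $\mathcal P_V$ be the orthogonal projection onto $V$. The operator $\E\mathcal P_V$ is positive semidefinite, has trace $n$, and commutes with conjugation by orthogonal matrices. By Schur's lemma it is a scalar on the traceless symmetric matrices, which form an irreducible space of dimension at least $d^2/2$. Hence $\E\|\mathcal P_VM^\star\|_F^2\le2n\|M^\star\|_F^2/d^2$. Markov's inequality gives
\[
\dist(M^\star,V)^2\ge(1-200n/d^2)\|M^\star\|_F^2 .
\]
Since $\|\Delta\|_F\ge\dist(M^\star,V)-O^*(\mu^{1/6})$, the first bound follows.

\emph{A uniform inequality.} We argue as in the small-ball method of \citet{mendelson}. Let $\epsilon_i$ be independent random signs. By symmetrization and contraction, the expected supremum of $\E|h|-\frac1n\sum_i|h(x_i)|$ over all $(c,\Delta)$ with $|c|+\sqrt d\|\Delta\|_*\le1$ is at most
\[
2\,\E\Big|\frac1n\sum_i\epsilon_i\Big|+\frac2{\sqrt d}\,\E\Big\|\frac1n\sum_i\epsilon_i\big(x_ix_i^\top-\tfrac12I\big)\Big\|\le\frac2{\sqrt n}+\frac4{\sqrt d}\,\E\|\Sigma-\tfrac12I\|\le\frac C{\sqrt n}.
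\]
Apply Markov's inequality, and extend the bound to all $(c,\Delta)$ by homogeneity. Gaussian hypercontractivity gives $\|h\|_{L^4}\le3\|h\|_{L^2}$, so $\|h\|_{L^2}\le9\,\E|h|$ by H\"older's inequality. The term $C|c|/\sqrt n$ can be absorbed because $|c|\le\|h\|_{L^2}$. In cases (b) and (c), the residuals $h(x_i)$ are $O^*(\sqrt\mu)$, so
\begin{equation}\label{eq:gen}
\|h\|_{L^2}\le O^*(\sqrt\mu)+C\sqrt{d/n}\,\|\Delta\|_* .
\end{equation}

\emph{Case (b).} We have $B\le\|M^\star\|_*\le\sqrt k\|M^\star\|_F$. Hence $\|\Delta\|_*\le C\sqrt k\log(1/\mu)\|M^\star\|_F$, and \eqref{eq:gen} gives the second bound.

\emph{Case (c).} We use the decomposition of \citet{recht}. Let $A=\Sigma M^\star\Sigma$ and $Y=\Sigma\Delta\Sigma$. Write $Y=Y_1+Y_2$, where $Y_2$ is the compression of $Y$ to the kernel of $A$. Then $Y_1$ has rank at most $2k$, and
\[
\|A\|_*+\|Y_2\|_*-\|Y_1\|_*\le\|A+Y\|_*\le\|A\|_*+O^*(\mu^{1/3}).
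\]
Therefore $\|\Delta\|_*\le16\|Y\|_*\le C\sqrt k\|\Delta\|_F+O^*(\mu^{1/3})$. Insert this into \eqref{eq:gen}. For $n\ge Ckd$, the term containing $\|\Delta\|_F$ is absorbed by the left side. We obtain $R_T=O^*(\mu^{2/3})\le\sqrt\mu$.
\end{proof}

\end{document}
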